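# Model-Free Feature Screening by Leverage-Adjusted Subsample R-Squared

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Features of a massive dataset can be screened by averaging their marginal *R*-squared values over many small subsamples. The gap between this average and the population *R*-squared is usually treated as a bias. We ask what such an average can measure when the subsample size $n$ stays fixed. For iid records and a single quantitative or qualitative feature, we show that a leverage adjustment gives *R*-squared a nonnegative expectation that vanishes if and only if the feature and the response are *independent*. This holds for every $n\ge4$, without moment or continuity conditions. No other recordwise correction has this property, and both the simple average and the jackknife can rank a correlated feature below pure noise. Under bounded tenth moments, the adjusted measure converges to the population *R*-squared. We also prove moment-free screening guarantees for random and sequential subsampling. For fixed $n$, and at least $N^2$ random subsamples from $N$ records with $p$ features, the required signal has the optimal order $\log p/N$.

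**KEYWORDS** Feature screening; Independence; Leverage; Massive dataset; Subsampling

## 1. Introduction

Large datasets often have more records than memory can hold and more features than a model can use. Subsampling addresses the first difficulty, and marginal screening (Fan and Lv 2008) addresses the second. Zhu et al. (2022) combined the two. They computed the marginal *R*-squared on $B$ subsamples of size $n$ and studied its simple average (AVS), a jackknife debiased average (DAS), and a version built from pooled moments. Related procedures were developed by Li et al. (2020) and Ouyang, He, and Meng (2025). In all of this work, the target is a population measure chosen in advance, and the effect of a finite $n$ is an error.

The population *R*-squared misses many kinds of dependence. Model-free screening therefore uses other measures, such as distance correlation (Li, Zhong, and Zhu 2012), ball correlation (Pan et al. 2019), and projection correlation (Liu et al. 2022). Showing that a given statistic detects every dependent law can be delicate. Distance covariance needs moments (Székely, Rizzo, and Bakirov 2007). For the sign covariance of Bergsma and Dassios (2014), arbitrary laws were covered only recently (Bergsma and Dassios 2026; Grünewald and Huang 2026).

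An average of subsample *R*-squared values, however, does not estimate the population *R*-squared. Every subsample is standardized by its own mean and variance, so the average estimates a different functional. This suggests a question: *with $n$ fixed, can the subsample R-squared be corrected so that, on average, no relevant feature ranks below noise?* We show that it can. Moreover, the corrected average detects every form of marginal dependence, including forms that the population *R*-squared cannot see.

Our contributions are as follows. First, for iid records and each $n\ge4$, the expected leverage-adjusted *R*-squared of one quantitative or qualitative feature is an integral of squared covariances, and it is zero exactly under independence. Second, the adjustment is unique in a nonparametric class of corrections, and AVS and DAS lack the property for every such $n$. Third, under bounded tenth moments we bound the distance to the population *R*-squared and identify the leading term for uncorrelated quantitative features. Last, we give finite-sample screening guarantees. The screening theorems of Zhu et al. (2022) and of the three model-free methods above assume signals of order at least $N^{-\nu}$ with $\nu<1/2$, each in its own measure. For fixed $n$ and $B\ge N^2$ random subsamples, ours needs order $\log p/N$ and no distributional condition.

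The closest earlier result that we know is due to Jonsson (2010). For $n\ge 2$ iid variables with no atom at zero, he showed that the self-normalized sum has second moment at least one, with equality exactly under symmetry. We borrow the device of writing a reciprocal sum of squares as an integral of products. The adjustment itself is the $\mathcal U$-centering of Székely and Rizzo (2014), applied to hat matrices, and it resembles the leverage corrections of Kline, Saggio, and Sølvsten (2020). The covariances in our integral are smoothed versions of the local dependence function of Holland and Wang (1987). To our knowledge, the characterization of independence by *R*-squared and its uniqueness are new.

Section 2 defines the measure, and Section 3 states its properties. Section 4 works out three examples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Leverage-Adjusted Feature Screening

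### 2.1. Model and Notations

We observe $N$ iid records, each containing a response and $p$ features. No regression model is assumed. A variable is either *quantitative*, with values in $\mathbb R$, or *qualitative*, with countably many levels. The response is quantitative, except that Theorems 1 and 2(b) also allow a qualitative one.

Fix one feature $X$ and a subsample $(X_i,Y_i)$, $1\le i\le n$, where $n\ge4$ throughout. Let $H=(h_{ik})$ be the centered hat matrix of the feature. For quantitative and qualitative features, respectively,

$$
h_{ik}=\frac{(X_i-\bar X)(X_k-\bar X)}{S_x},\qquad h_{ik}=\frac{I(X_i=X_k)}{n_{X_i}}-\frac1n .
$$

Here $S_x=\sum_i(X_i-\bar X)^2$, and $n_l$ is the number of subsample records at level $l$. We set $H=0$ if the feature is constant on the subsample. Define $G=(g_{ik})$ in the same way from the response. Both matrices are orthogonal projections with zero row sums, and the usual *R*-squared is $R^2=\operatorname{tr}(HG)$.

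### 2.2. Subsampling Schemes

We consider three ways to obtain $B$ subsamples. Under random addressing (RAS), they are independent, uniformly chosen sets of $n$ distinct records. Under sequential addressing (SAS; Pan et al. 2021), they are drawn independently and uniformly from the $N-n+1$ runs of $n$ consecutive records. Under divide-and-conquer (DC), they are $B$ disjoint segments.

**Remark 1.** Zhu et al. (2022) allow a record to appear twice within a RAS subsample. Our version amounts to redrawing such repeats, so every subsample consists of $n$ iid records.

### 2.3. The Screening Measure

Define the leverage-adjusted *R*-squared by

$$
L=R^2-\frac{n}{n-2}\sum_{i=1}^n h_{ii}g_{ii}+\frac{\operatorname{tr}(H)\operatorname{tr}(G)}{(n-1)(n-2)}. \tag{2.1}
$$

Like $R^2$, it takes $O(n)$ operations and is unchanged by shifting or rescaling a quantitative variable. The leverage-adjusted screening (LAS) measure $\widehat{\mathcal L}$ is the average of $L$ over the $B$ subsamples. Under all three schemes it is unbiased for $\mathcal L_n=\mathcal L_n(X,Y)=E(L)$. For a matrix $A$, write $D(A)=A_{13}-A_{14}-A_{23}+A_{24}$.

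**Lemma 1.** We have

$$
\mathcal L_n=\tfrac14\,n(n-3)\,E\{D(H)D(G)\}. \tag{2.2}
$$

If $X$ and $Y$ are independent, then

$$
E(L^2)=\frac{2\,\mathcal L_n(X,X)\,\mathcal L_n(Y,Y)}{n(n-3)}\le\frac{2\,E\operatorname{tr}(H)\,E\operatorname{tr}(G)}{n(n-3)}. \tag{2.3}
$$

For a quantitative response, $|L|\le3/2$ always.

The proof is given in Appendix A.1.

**Remark 2.** For quantitative variables, $L$ is proportional to the $\mathcal U$-centered distance covariance with exponent 2, computed after standardizing within the subsample. Without standardization, that statistic estimates a multiple of $\operatorname{cov}^2(X,Y)$ and does not characterize independence. The phenomenon below is therefore caused entirely by the random denominators.

## 3. Theoretical Property

### 3.1. Characterization of Independence

To each variable we attach functions $f_\theta$, weights $w_\theta$, and a measure $\mu$ on the index $\theta$.

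| Type | $\theta$ | $f_\theta(x)$ | $w_\theta(x)$ | $\mu(d\theta)$ |
|---|---|---|---|---|
| Quantitative | $(a,b)\in(0,\infty)\times\mathbb R$ | $x$ | $e^{-(ax-b)^2/2}$ | $\sqrt{n/(2\pi)}\,a\,da\,db$ |
| Qualitative | level $l$ and $a>0$ | $I(x=l)$ | $e^{-aI(x=l)}$ | counting measure $\times\,da$ |

We use the index $\theta$ for the feature and $\vartheta$ for the response. Let $M_{\theta\vartheta}=E\{w_\theta(X)w_\vartheta(Y)\}$. Let $C_{\theta\vartheta}$ be the covariance of $f_\theta(X)$ and $f_\vartheta(Y)$ after the law of $(X,Y)$ is reweighted by $w_\theta(X)w_\vartheta(Y)/M_{\theta\vartheta}$. It exists for every law.

**Theorem 1.** For every $n\ge4$ and every joint law of two variables, each quantitative or qualitative,

$$
\mathcal L_n=n(n-3)\iint M_{\theta\vartheta}^{\,n}\,C_{\theta\vartheta}^{\,2}\;\mu(d\theta)\,\mu(d\vartheta). \tag{3.1}
$$

In particular $\mathcal L_n\ge0$. Moreover, $\mathcal L_n=0$ if and only if $X$ and $Y$ are independent.

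The proof is given in Appendix A.2. In effect, standardizing a small subsample examines the covariance through Gaussian windows of every location and width. A dependent pair cannot be uncorrelated in all of them.

The theorem also shows what AVS measures. For continuous quantitative variables, (2.1) gives

$$
E(R^2)=\frac1{n-1}+\mathcal L_n+\frac{n^2}{n-2}\operatorname{cov}(h_{11},g_{11}).
$$

The first term is common to all features, and the second can only favor a dependent feature. Only the third can push such a feature below noise.

### 3.2. Uniqueness of the Adjustment

Let $r_m$ denote the expected *R*-squared of $m$ records. The AVS measure has expectation $r_n$. The DAS measure, with each leave-one-out regression refitted, has expectation $nr_n-(n-1)r_{n-1}$. We call $T$ a *recordwise correction* of $R^2$ if

$$
T=R^2-\sum_{i=1}^n\psi\big(X_i,Y_i;\{X\},\{Y\}\big).
$$

Here $\{X\}$ and $\{Y\}$ are the two unordered marginal samples, and $\psi$ is an arbitrary real function. The class contains $L$ and every correction that depends only on the two marginal samples.

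**Theorem 2.** Fix $n\ge4$.

(a) There are a binary response and two binary features with the same marginal law, one correlated with the response and the other independent of it, such that the correlated feature has strictly smaller expected AVS and DAS measures.

(b) Let $T$ be a recordwise correction. Suppose $E(T)\ge0$ for every finitely supported law, with equality for every finitely supported product law. Then $T=L$ identically.

The proof is given in Appendix A.3. Part (a) is compatible with the results of Zhu et al. (2022), in which $n$ grows and a minimum signal is imposed. It shows that, at a fixed $n$, more data and more subsamples need not repair the ranking.

### 3.3. Convergence to the Population R-Squared

To compare $\mathcal L_n$ with the usual target, we need a moment condition.

**Assumption 1 (Moments).** The response, and the feature if it is quantitative, have mean 0, variance 1, and tenth moment at most $K$.

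The standardization loses no generality. For a quantitative feature, let $\mathcal R=|E(XY)|$ and $m_{ab}=E(X^aY^b)$. For a qualitative feature, let $\pi_l=P(X=l)$, $\mu_l=E(Y\mid X=l)$, and $\mathcal R^2=\sum_l\pi_l\mu_l^2$.

**Theorem 3.** Under Assumption 1, the following hold.

(a) There is a constant $C$, depending only on $K$, such that

$$
|\mathcal L_n-\mathcal R^2|\le C\Big\{\frac{\mathcal R}{n}+\frac1{n^2}+\sum_l\mu_l^2\min(\pi_l,n^{-1})\Big\},
$$

where the sum is omitted for a quantitative feature.

(b) For a quantitative feature with $\mathcal R=0$,

$$
\lim_{n\to\infty}n^2\mathcal L_n=2\big(m_{21}^2+m_{12}^2+m_{31}^2+m_{31}m_{13}+m_{13}^2\big).
$$

The proof is given in Appendix B. When $\mathcal R=0$, the bias is $O(n^{-2})$ whatever the number and frequencies of the levels. The bound of Zhu et al. (2022) for DAS is $O(n^{-2}\sum_l\pi_l^{-1})$. When $\mathcal R>0$, LAS may have a bias of order $n^{-1}$, so it is intended for screening rather than for estimating $\mathcal R^2$.

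### 3.4. Screening Consistency

We now add the feature index $j$ and select $\widehat{\mathcal M}=\{j:\widehat{\mathcal L}_j>c_j\}$. Fix $\alpha\in(0,1)$, and put

$$
t=\log(p/\alpha),\qquad \epsilon(\sigma)=\max\big\{\sigma\sqrt{8t/B},\ 12t/B\big\}.
$$

Let $q_j=1$ for a quantitative feature, and $q_j=\min(l_j,n)-1$ for a feature with $l_j$ levels. Let $\sigma_j\le3/2$ be the standard deviation of $L$ for feature $j$.

**Assumption 2 (Subsampling budget).** $N\ge n(B+1)$.

This corresponds to reading at most about one file's worth of records. The dependence among the features is unrestricted.

**Theorem 4 (Screening under RAS, SAS, and DC).** Suppose Assumption 2 holds, and set $c_j=\epsilon\big(\sqrt{2q_j/\{n(n-3)\}}\big)$. Under any of the three schemes, the following hold together with probability at least $1-\alpha$.

(a) $\widehat{\mathcal M}$ contains no feature that is independent of $Y$. It contains every feature with $\mathcal L_{n,j}\ge c_j+\epsilon(\sigma_j)$.

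(b) $\widehat{\mathcal M}$ contains every quantitative feature for which Assumption 1 holds and $\mathcal R_j^2\ge C_0(n^{-2}+t/B)$, where $C_0$ depends only on $K$.

The proof is given in Appendix C.1. The thresholds are explicit, and part (a) needs no moments. In part (b), the choice $n\asymp(N/t)^{1/3}$ and $B\asymp N/n$ detects $\mathcal R_j^2$ of order $(t/N)^{2/3}$.

RAS can also supply far more than $N$ distinct subsamples. In that regime, the nonnegativity in Theorem 1 forces weak signals to have small variance, which yields the optimal rate.

**Theorem 5 (Optimal screening under RAS).** Fix $n\ge4$ and let $N\ge n$. There are constants $C_n,c_n'>0$, depending only on $n$, with the following properties.

(a) Suppose $1\le t\le N$ and $B\ge N^2$, and set $c_j=C_nt/N$. For every law of the records, with probability at least $1-\alpha$, $\widehat{\mathcal M}$ contains no feature independent of $Y$ and contains every feature with $\mathcal L_{n,j}>4C_nt/N$.

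(b) Suppose $p\ge16$ and $\log p\le N$. There are $p$ Gaussian laws, each with exactly one feature dependent on $Y$ and with $\mathcal L_n\ge c_n'\log p/N$ for that feature. Under at least one of them, any given procedure fails to identify the feature with probability at least $1/2$.

The proof is given in Appendix C.2. Squared-scale rates of order $1/N$ are familiar for kernel statistics (Gretton et al. 2012). Here the rate is obtained for an average of adjusted *R*-squared values, uniformly over all laws.

## 4. Exact Examples

The following calculations are exact, and no simulation is involved.

**Example 1 (An uncorrelated feature).** Let $X$ be uniform on $\{-1,0,1\}$, treated as quantitative, and let $Y=X^2$. Then $\mathcal R=0$. For $n=4$, $D(G)$ is nonzero only if $Y_1\ne Y_2$ and $Y_3\ne Y_4$, which has probability $16/81$. By symmetry we may take the responses to be $(1,0,1,0)$, so that $D(G)=1$. Then $D(H)=1$ if $X_1=X_3$, and $D(H)=-1/2$ otherwise. The two numerators are opposite, but the denominators differ. Hence $\mathcal L_4=4/81$ by (2.2). Theorem 3(b) gives $n^2\mathcal L_n\to1$.

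**Example 2 (The cost under normality).** Let $(X,Y)$ be bivariate normal. Rotational invariance in the centered space gives

$$
E\Big(\sum_ih_{ii}g_{ii}\,\Big|\,R^2\Big)=\frac{(n-1)(1+2R^2)}{n(n+1)}.
$$

Therefore

$$
\mathcal L_n=e_n\Big\{E(R^2)-\frac1{n-1}\Big\},\qquad e_n=\frac{n(n-3)}{(n+1)(n-2)} .
$$

Under independence, (2.3) gives $\operatorname{var}(L)=2n(n-3)/(n^2-1)^2=e_n\operatorname{var}(R^2)$. The ratio of squared mean shift to null variance is thus $e_n$ times that of $R^2$. At the sizes $n=50$ and $100$ used by Zhu et al. (2022), $e_n$ is about $0.96$ and $0.98$.

**Example 3 (A group of features).** Theorem 1 does not extend to the multiple *R*-squared of several quantitative features. Let $Y$ be Bernoulli$(1/2)$, let $Z$ be an independent standard normal variable, and let $X=(YZ,(1-Y)Z)$. Take $n=4$. The proof of (2.2) still applies, so $4\mathcal L_4$ is the mean of $D(H)$ given the responses $(1,0,1,0)$.

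In that case $H=I-\mathbf 1\mathbf 1^\top/4-vv^\top/\|v\|^2$ with $v=(1+U,\,-1-U',\,1-U,\,-1+U')^\top$. Here $U=(Z_3+Z_1)/(Z_3-Z_1)$ and $U'=(Z_4+Z_2)/(Z_4-Z_2)$ are independent standard Cauchy variables. Thus

$$
4\mathcal L_4=E\,\frac{(U+U')^2-4}{4+2U^2+2U'^2}=\frac12-3E\,\frac1{2+U^2+U'^2}.
$$

Since $E(a^2+U'^2)^{-1}=\{a(a+1)\}^{-1}$, the last expectation equals

$$
E\,\frac{1-(2+U^2)^{-1/2}}{1+U^2}=\frac12-\frac1\pi\int_{-1}^1\frac{1-u^2}{\sqrt{2-u^2}}\,du=\frac12-\frac1\pi .
$$

Hence $\mathcal L_4=(3/\pi-1)/4<0$.

## 5. Discussion

The finite-sample bias of *R*-squared carries information. Once its leverage component is removed, the expectation characterizes independence for a single feature at every subsample size $n\ge4$.

Several limitations suggest further work. First, $n$ acts like a bandwidth. A large $n$ is efficient for linear signals, but under Assumption 1 it shrinks uncorrelated signals to $O(n^{-2})$. A data-driven combination of sizes would be useful. Second, the budget $B\ge N^2$ in Theorem 5 is impractical for massive files, and we have not determined the smallest sufficient budget. Last, Example 3 shows that groups of quantitative features need a different treatment.

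## Appendix A. Proofs of Lemma 1 and Theorems 1 and 2

### A.1. Proof of Lemma 1

For a symmetric matrix $A$ with zero row sums, set $\tilde A_{ii}=0$ and

$$
\tilde A_{ik}=A_{ik}+\frac{A_{ii}+A_{kk}}{n-2}-\frac{\operatorname{tr}A}{(n-1)(n-2)},\qquad i\ne k .
$$

Then $\tilde A$ has zero row sums. Using $\sum_{k\ne i}h_{ik}=-h_{ii}$, we obtain $L=\langle H,\tilde G\rangle=\langle\tilde H,\tilde G\rangle$ in the Frobenius inner product. Likewise $\|\tilde H\|^2=\langle H,\tilde H\rangle$, so $\|\tilde H\|^2\le\|H\|^2=\operatorname{tr}H$.

For distinct indices, put $A[ii'kk']=A_{ik}-A_{ik'}-A_{i'k}+A_{i'k'}$. For fixed $i\ne k$, summing over $i'$ and $k'$ gives

$$
(n-2)(n-3)A_{ik}+(n-3)(A_{ii}+A_{kk}+2A_{ik})+2(A_{ii}+A_{kk}+A_{ik})-\operatorname{tr}A,
$$

which equals $(n-1)(n-2)\tilde A_{ik}$. By antisymmetry in $(i,i')$ and in $(k,k')$,

$$
\sum H[ii'kk']\,G[ii'kk']=4\sum h_{ik}\,G[ii'kk']=4(n-1)(n-2)L .
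$$

The left side has $(n)_4$ identically distributed terms, where $(n)_k=n(n-1)\cdots(n-k+1)$. Taking expectations proves (2.2).

Under independence, we may permute the indices of $H$ at random and compute as in Mantel (1967). Over distinct indices, the zero row sums give

$$
\sum\tilde A_{ik}^2=\|\tilde A\|^2,\qquad \sum\tilde A_{ik}\tilde A_{ik'}=-\|\tilde A\|^2,\qquad \sum\tilde A_{ik}\tilde A_{i'k'}=2\|\tilde A\|^2 .
$$

These three patterns occur in $L^2$ with multiplicities 2, 4, and 1. The permutation mean of $L^2$ is therefore

$$
\|\tilde H\|^2\|\tilde G\|^2\Big\{\frac2{(n)_2}+\frac4{(n)_3}+\frac4{(n)_4}\Big\}=\frac{2\|\tilde H\|^2\|\tilde G\|^2}{n(n-3)},
$$

which proves (2.3).

Finally, for a quantitative response we have $\operatorname{tr}G\le1$ and $0\le R^2\le1$. Together with $0\le h_{ii}\le(n-1)/n$ and $\operatorname{tr}H\le n-1$, this gives $|L|\le(n-1)/(n-2)\le3/2$. ∎

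### A.2. Proof of Theorem 1

*Step 1.* We claim that

$$
D(H)=\int\{f_\theta(X_1)-f_\theta(X_2)\}\{f_\theta(X_3)-f_\theta(X_4)\}\prod_{i=1}^nw_\theta(X_i)\,\mu(d\theta), \tag{A.1}
$$

and that the absolute value of the integrand has integral at most 1.

For a quantitative variable, $D(H)=(X_1-X_2)(X_3-X_4)/S_x$. Since $\sum_i(aX_i-b)^2=a^2S_x+n(b-a\bar X)^2$,

$$
\int\prod_iw_\theta(X_i)\,d\mu=\int_0^\infty ae^{-a^2S_x/2}\,da=\frac1{S_x}.
$$

The bound follows from $2S_x\ge(X_1-X_2)^2+(X_3-X_4)^2$. If $S_x=0$, the integrand and $D(H)$ both vanish.

For a qualitative variable, write $f_l(x)=I(x=l)$. Then

$$
D(H)=\sum_{l:\,n_l>0}\frac{\{f_l(X_1)-f_l(X_2)\}\{f_l(X_3)-f_l(X_4)\}}{n_l},
$$

and $1/n_l=\int_0^\infty e^{-an_l}da$. At most two levels contribute, each with $n_l\ge2$. This proves the claim.

*Step 2.* Multiply (A.1) by its analogue for $G$. By the bound in Step 1, Fubini's theorem lets us take the expectation inside both integrals. With $W_i=w_\theta(X_i)w_\vartheta(Y_i)$, records 1 and 2 contribute the factor

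$$
E\big[W_1W_2\{f_\theta(X_1)-f_\theta(X_2)\}\{f_\vartheta(Y_1)-f_\vartheta(Y_2)\}\big]=2M_{\theta\vartheta}^2C_{\theta\vartheta}.
$$

Records 3 and 4 contribute the same factor, and each remaining record contributes $M_{\theta\vartheta}$. With (2.2), this proves (3.1).

*Step 3.* Under independence, every reweighted law is a product law, so $\mathcal L_n=0$. Conversely, suppose $\mathcal L_n=0$. We have $M_{\theta\vartheta}>0$, and $\mu$ has full support. By dominated convergence, $C_{\theta\vartheta}$ is continuous in its real parameters. Hence $C_{\theta\vartheta}=0$ everywhere.

For $|s|<1$, take $\theta(s)=(1,s)$ if $X$ is quantitative. If $X$ is qualitative, fix a level $l$ and take $\theta(s)=(l,1-s)$. In both cases $F=f_{\theta(s)}(X)$ does not depend on $s$, and $w_{\theta(s)}(X)$ is a constant multiple of $w_{\theta(0)}(X)e^{sF}$. Define $\vartheta(s')$ and $F'$ likewise from $Y$.

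Let $P_0$ be the reweighted law at $s=s'=0$. Let $\Lambda$ be the moment generating function of $(F,F')$ under $P_0$, which is finite everywhere. Then

$$
\partial_s\partial_{s'}\log\Lambda(s,s')=C_{\theta(s)\vartheta(s')}=0\quad\text{on }(-1,1)^2 .
$$

Thus $\Lambda(s,s')=\Lambda(s,0)\Lambda(0,s')$ near the origin, so $F$ and $F'$ are independent under $P_0$. The density of the original law with respect to $P_0$ is a function of $F$ times a function of $F'$. Hence they are independent under the original law as well. Since any fixed levels were arbitrary, $X$ and $Y$ are independent. ∎

### A.3. Proof of Theorem 2

(a) Let $X$ and $Y$ be Bernoulli$(\eta)$ with $P(X=Y=1)=\gamma\eta^2$. The choice $\gamma=1$ gives independence, and $\gamma=0$ gives negative correlation.

Among $m\ge3$ records, $R^2$ is nonzero only if both variables take the value 1. Apart from events of probability $O(\eta^3)$, this happens in two ways. One record is $(1,1)$ and the others are $(0,0)$, giving $R^2=1$. Or one is $(1,0)$, one is $(0,1)$, and the others are $(0,0)$, giving $R^2=(m-1)^{-2}$. Hence

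$$
r_m=\{m\gamma+m/(m-1)\}\eta^2+O(\eta^3).
$$

Moving from $\gamma=1$ to $\gamma=0$ changes the expected AVS measure by $-n\eta^2+O(\eta^3)$. It changes the expected DAS measure by $-(2n-1)\eta^2+O(\eta^3)$. Both changes are negative for small $\eta$.

(b) Fix values $x_1,\dots,x_n$ and $y_1,\dots,y_n$. Let $P=P_X\otimes P_Y$ have full support on the finite grid they generate. Then $P$ is an interior minimizer of $E(T)$ among laws on this grid, and the minimum is zero. Since $T$ is symmetric in the records, differentiating toward a point mass gives

$$
E_P\{T\mid(X_1,Y_1)=(x_i,y_k)\}=0\quad\text{for all }i,k .
$$

By Theorem 1, the same is true for $L$, and hence for $F=T-L$.

We can write $F=\sum_i\phi(X_i,Y_i;\{X\},\{Y\})$ for some function $\phi$. Put $a_{ik}=\phi(x_i,y_k;\{x\},\{y\})$ and $F_\tau=\sum_ia_{i\tau(i)}$, where $\tau$ is a uniform random permutation.

The conditional expectation of $F$ above is a polynomial in the masses of $P_X$ and $P_Y$, homogeneous of degree $n-1$ in each. It vanishes for all positive masses, so its coefficients vanish. The coefficient of $\prod_{i'\ne i}P_X(x_{i'})\prod_{k'\ne k}P_Y(y_{k'})$ is a positive multiple of $E\{F_\tau\mid\tau(i)=k\}$. Therefore

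$$
E(F_\tau^2)=\sum_iE\big[a_{i\tau(i)}\,E\{F_\tau\mid\tau(i)\}\big]=0 .
$$

So $F_\tau=0$ for every permutation. The identity permutation gives $T=L$ at the chosen sample, which was arbitrary. ∎

## Appendix B. Proof of Theorem 3

All constants depend only on $K$. Since $\mathcal L_n$ and $\mathcal R$ are bounded, we may assume $n\ge15$.

*Step 1: Separating four records.* Let $v$ range over the quantitative variables among $X$ and $Y$. Let $\mathcal F$ be generated by records $5,\dots,n$, and let $\bar v$ and $S_v^0$ be their mean and centered sum of squares. Put

$$
s_v=v_1+v_2-2\bar v,\qquad A_v=(v_1-\bar v)^2+(v_2-\bar v)^2-s_v^2/n .
$$

A prime denotes the same quantity for records 3 and 4. Then

$$
S_v=S_v^0+\delta_v,\qquad \delta_v=A_v+A_v'-2s_vs_v'/n\ge0 .
$$

Let $\Omega$ be the event that every $S_v^0\ge n/4$. The variable $S_v^0$ is at least the sum of $(v_i-v_k)^2/2$ over $\lfloor(n-4)/2\rfloor\ge n/3$ disjoint pairs. These terms are independent and nonnegative, with mean 1 and bounded second moment. Chernoff's bound with $e^{-u}\le1-u+u^2/2$ gives $P(\Omega^c)\le2e^{-cn}$.

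For a quantitative feature, use a single index $l$ and set

$$
f_l(x)=x,\qquad \pi_l=U_l=1,\qquad V=I_\Omega\,\frac{n(n-3)}{S_x^0S_y^0}.
$$

For a qualitative feature, let $N_l$ count level $l$ among records $5,\dots,n$, and set

$$
f_l(x)=I(x=l),\qquad U_l=\frac{n\pi_l}{2+N_l},\qquad V=I_\Omega\,\frac{n-3}{S_y^0}.
$$

In both cases let $\xi_l=\{f_l(X_1)-f_l(X_2)\}(Y_1-Y_2)/2$ and $\kappa_l=E\xi_l$, so that $\mathcal R^2=\sum_l\kappa_l^2/\pi_l$. In the qualitative case, $\xi_l\xi_l'\ne0$ implies $n_l=2+N_l$. Thus (2.2) and $|D(H)D(G)|\le1$ give

$$
\mathcal L_n=\sum_l\pi_l^{-1}E(U_lV\xi_l\xi_l'J)+O(n^2e^{-cn}),\qquad J=\prod_v(1+\delta_v/S_v^0)^{-1}. \tag{B.1}
$$

*Step 2: The weights.* We have $0\le V\le16$, $E(S_v^0/n)=1+O(n^{-1})$, and $E(S_v^0/n-1)^2=O(n^{-1})$. A Taylor expansion on $[1/4,\infty)$ then gives $EV=1+O(n^{-1})$ and $E(V-1)^2=O(n^{-1})$.

For a qualitative feature, Jensen's inequality gives $EU_l\ge1-2/(n\pi_l)$. The binomial bound $E[\{(N_l+1)(N_l+2)\}^{-1}]\le\{(n-3)(n-2)\pi_l^2\}^{-1}$ gives $EU_l^2\le1+C/n$. Hence $|EU_l-1|$ and $E(U_l-1)^2$ are both at most $C/(n\pi_l)$. By the Cauchy–Schwarz inequality, for either type of feature,

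$$
|E(U_lV)-1|\le C\min\{1,(n\pi_l)^{-1}\}. \tag{B.2}
$$

*Step 3: Expanding $J$.* Let $d=\sum_v\delta_v/S_v^0$. Since $e^{-d}\le J\le(1+d)^{-1}$, we have $0\le J-1+d\le d^2$. Put

$$
Q=1+\sum_v\bar v^2,\qquad W=\Big\{1+\sum_v(v_1^2+v_2^2)\Big\}^2,\qquad b_l=E(|\xi_l|W).
$$

Then $\sum_lb_l^2/\pi_l\le C$. For a quantitative feature, this uses only sixth moments. For a qualitative feature, $P(\xi_l\ne0)\le2\pi_l$ gives $b_l^2\le2\pi_lE(\xi_l^2W^2)$. Since $\sum_l\xi_l^2\le(Y_1-Y_2)^2/2$, tenth moments suffice.

On $\Omega$, we have $|A_v|+|s_v|\le CQW$ and $d^2\le CQ^2WW'/n^2$. The two pairs of records are iid given $\mathcal F$, so

$$
E\{\xi_l\xi_l'(1-d)\mid\mathcal F\}=\kappa_l^2-\sum_v\frac{2\kappa_lE(\xi_lA_v\mid\mathcal F)-2n^{-1}\{E(\xi_ls_v\mid\mathcal F)\}^2}{S_v^0}. \tag{B.3}
$$

Consequently, on $\Omega$,

$$
\big|E(\xi_l\xi_l'J\mid\mathcal F)-\kappa_l^2\big|\le CQ^2\big(|\kappa_l|b_l/n+b_l^2/n^2\big).
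$$

Also $E(U_lVQ^2)\le16(EU_l^2\,EQ^4)^{1/2}\le C$ and $\sum_l|\kappa_l|b_l/\pi_l\le C\mathcal R$. Substituting into (B.1) and using (B.2) proves (a). In the quantitative case, the error from (B.2) is at most $C\mathcal R^2/n\le C\mathcal R/n$.

*Step 4: The limit.* Now let $X$ be quantitative with $\kappa=0$, and drop the index $l$. Direct expansion gives $E(\xi s_x\mid\mathcal F)=m_{21}$ and $E(\xi s_y\mid\mathcal F)=m_{12}$. By (B.3) and bounded convergence,

$$
n^2E\{V\xi\xi'(1-d)\}\to2(m_{21}^2+m_{12}^2).
$$

Let $\Delta_v=\sum_{i\le4}v_i^2$. By the law of large numbers, $n^2V(J-1+d)\to\Delta_x^2+\Delta_x\Delta_y+\Delta_y^2$ almost surely. After multiplication by $\xi\xi'$, this sequence is dominated by $CQ^2|\xi\xi'|WW'$. The dominating sequence is uniformly integrable, because $Q^2$ is bounded in $L^2$ and independent of the first four records.

Finally, $E\xi=0$, $E\{\xi(X_1^2+X_2^2)\}=m_{31}$, and $E\{\xi(Y_1^2+Y_2^2)\}=m_{13}$. Hence

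$$
E\{\xi\xi'(\Delta_x^2+\Delta_x\Delta_y+\Delta_y^2)\}=2(m_{31}^2+m_{31}m_{13}+m_{13}^2).
$$

Adding the two limits proves (b). ∎

## Appendix C. Proofs of Screening Consistency

### C.1. Proof of Theorem 4

Fix a feature with $\operatorname{var}(L)\le\sigma^2$. Let $\zeta_1,\dots,\zeta_B$ be iid copies of $L-\mathcal L_n$, so that $|\zeta_k|\le3$. We adapt the averaging argument of Hoeffding (1963).

Under RAS and SAS, the law of one subsample is a mixture of uniform laws on families of $B$ disjoint subsamples. For RAS, this follows from symmetry. For SAS, group the runs by their starting point modulo $n$. By Assumption 2, each group consists of at least $B$ disjoint runs.

Conditioning on the data and applying Jensen's inequality to this mixture gives

$$
Ee^{\lambda B(\widehat{\mathcal L}-\mathcal L_n)}\le E\Big(\frac1B\sum_{k=1}^Be^{\lambda\zeta_k}\Big)^B\le\big\{E\exp(e^{\lambda\zeta_1}-1)\big\}^B,
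$$

where the second step uses $x\le e^{x-1}$. Under DC, the left side equals $(Ee^{\lambda\zeta_1})^B$, so the final bound holds there too.

For $|u|\le1/2$, we have $\exp(e^u-1)\le1+u+2u^2$. Indeed, the Taylor coefficients of the left side are positive, so it suffices to check $u=1/2$. The bound above is thus at most $\exp(2B\lambda^2\sigma^2)$ for $|\lambda|\le1/6$. Taking $|\lambda|=\min\{\sqrt{t/(2B\sigma^2)},1/6\}$ in Markov's inequality gives, for either sign,

$$
P\{\pm(\widehat{\mathcal L}-\mathcal L_n)\ge\epsilon(\sigma)\}\le e^{-t}=\alpha/p .
$$

Apply the upper tail to each independent feature, using Theorem 1 and (2.3). Apply the lower tail to each dependent feature. A union bound proves (a).

For (b), let $S_{xy}=\sum_i(X_i-\bar X)(Y_i-\bar Y)$. On the event $\Omega$ of Appendix B,

$$
|L|\le C\Big\{(S_{xy}/n)^2+n^{-2}\sum_i(X_i-\bar X)^2(Y_i-\bar Y)^2+n^{-2}\Big\}.
$$

Bounded eighth moments give $E(S_{xy}/n)^4\le C(\mathcal R_j^4+n^{-2})$, and the middle term has second moment at most $Cn^{-2}$. Since $L$ is bounded, it follows that $\sigma_j\le C(\mathcal R_j^2+n^{-1})$ for all $n\ge4$. Therefore

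$$
c_j+\epsilon(\sigma_j)\le C\big(\mathcal R_j^2\sqrt{t/B}+n^{-2}+t/B\big).
$$

Theorem 3(a) gives $\mathcal L_{n,j}\ge\mathcal R_j^2/2-Cn^{-2}$. The condition in (b) also forces $t/B\le1/C_0$. For large $C_0$, it therefore implies the condition in (a). ∎

### C.2. Proof of Theorem 5

(a) Fix a feature, and write $Z_i=(X_i,Y_i)$. Let $g(z)=E(L\mid Z_1=z)-\mathcal L_n$ and $\omega=Eg^2(Z_1)$. Then $|g|\le3$ and $n\omega\le\operatorname{var}(L)\le9/4$. We first show that

$$
n\omega\le6\mathcal L_n. \tag{C.1}
$$

The function $1-g/3$ is a probability density with respect to the law of $Z_1$. Write

$$
\prod_{i=1}^n\{1-g(Z_i)/3\}=1-\tfrac13\sum_ig(Z_i)+\Gamma .
$$

By orthogonality, $E\Gamma^2=(1+\omega/9)^n-1-n\omega/9\le(n\omega/9)^2$. Theorem 1, applied to the reweighted law, gives

$$
0\le\mathcal L_n-n\omega/3+E(L\Gamma)\le\mathcal L_n-n\omega/3+n\omega/6,
$$

which proves (C.1).

Given the data, $\widehat{\mathcal L}$ is an average of $B$ bounded iid terms. Their mean is the complete $U$-statistic $U_N$ with kernel $L$. Its Hoeffding decomposition is

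$$
U_N-\mathcal L_n=\frac nN\sum_{i=1}^Ng(Z_i)+\sum_{k=2}^n\binom nkU_{N,k},
$$

where $U_{N,k}$ has a completely degenerate kernel of order $k$, bounded by $2^{k+1}$.

We use Proposition 2.3 of Arcones and Giné (1993). For a completely degenerate kernel of order $k$ bounded by $b$, it gives

$$
P(N^{k/2}|U_{N,k}|>u)\le c_1\exp\{-c_2(u/b)^{2/k}\},
$$

with $c_1,c_2>0$ depending only on $k$. Apply this to each $U_{N,k}$. Apply Bernstein's inequality and (C.1) to the linear term, and Hoeffding's inequality to $\widehat{\mathcal L}-U_N$. Since $1\le t\le N$ and $B\ge N^2$, with probability at least $1-e^{-t}$,

$$
|\widehat{\mathcal L}-\mathcal L_n|\le C_n'\Big(\sqrt{\mathcal L_nt/N}+t/N+\sqrt{t/B}\Big)\le\mathcal L_n/2+C_nt/N .
$$

A union bound over the $p$ features proves (a).

(b) Let the features and $\varepsilon$ be independent standard normal variables. Under the $j$th law, let $Y$ be $\rho$ times the $j$th feature plus $\sqrt{1-\rho^2}\,\varepsilon$, where $\rho^2=\log p/(4N)$. Only feature $j$ is dependent on $Y$.

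The Kullback–Leibler divergence of the $N$ records from the fully independent law is $-(N/2)\log(1-\rho^2)\le(\log p)/4$. By Fano's inequality, the average error probability of any procedure is at least $3/4-\log2/\log p\ge1/2$.

It remains to bound the signal. Restrict (3.1) to $\theta=(a,b)$ and $\vartheta=(a',b')$ in $(0,1]\times[-1,1]$. There, Jensen's inequality gives $M_{\theta\vartheta}\ge e^{-2}$. The reweighted law is Gaussian with

$$
C_{\theta\vartheta}=\frac{\rho}{(1+a^2)(1+a'^2)-\rho^2a^2a'^2}\ge\frac\rho4 .
$$

Hence $\mathcal L_n$ is at least $\rho^2$ times a positive constant depending only on $n$. ∎
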